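# The Exact Hierarchy of Feedback Learners with Sequential Queries

Claude

*Autonomous unpublished manuscript*

A feedback learner infers a language from positive data using its last hypothesis, the current example, and a bounded number of queries to the database of earlier examples. Case, Jain, Lange, and Zeugmann proved that $k+1$ simultaneous queries are stronger than $k$, and asked whether posing queries sequentially helps at all. We determine all inclusions between learners that query in rounds, for arbitrary numbers of rounds and of queries per round. Every failure of inclusion is witnessed by infinite languages and persists if the opposing learner may vacillate and make finitely many errors. In particular, replacing $k$ sequential queries takes exactly $2^k-1$ simultaneous ones. An exponential gap occurs already for indexed families.

We also answer a second question of those authors by showing that one stored example can outperform every bounded number of queries, even against vacillation with anomalies. Finally, the hierarchy disappears when the two resources are combined. On infinite languages, one query per step and three stored examples give the full power of learning in the limit.

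## 1. INTRODUCTION

A learner working with a very large database cannot reread it whenever a new example arrives. It may, however, be able to afford a few lookups. These have two costs: the number of items requested, and the number of times the learner must wait for answers before choosing further items. We study how these costs affect what can be learned in Gold's (1967) model of identification from positive data.

An *iterative* learner computes each hypothesis from the previous one and the current example. A *$k$-feedback* learner may also ask whether each of $k$ items has occurred before. A *bounded example-memory* learner may instead retain a fixed number of examples. These models were developed by Wiehagen (1976), Lange and Zeugmann (1996), and Case *et al.* (1999). The last paper establishes the feedback hierarchy: some class of infinite languages is learnable with $k+1$ simultaneous queries but not with $k$, even if the weaker learner may vacillate among finitely many almost correct grammars. Its authors remark that their theorems carry over to sequential queries. They leave open whether sequential queries have any advantage over simultaneous ones.

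Feedback has since been studied for memoryless learners (Carlucci *et al.*, 2007; Case and Kötzing, 2010), for learners receiving counterexamples (Jain and Kinber, 2011), and for automatic learners (Case *et al.*, 2014). Memory bounds have also been brought to language generation (Kleinberg *et al.*, 2026). To our knowledge, the question about sequential queries has remained open.

Our results can be described informally as follows.

A *schedule* $(k_1,\dots,k_r)$ permits $r$ rounds of queries per example, with $k_i$ queries in round $i$. Theorem 2, our main result, gives an arithmetic condition that is necessary and sufficient for one schedule to be replaceable by another. The hierarchy of Case *et al.* (1999) is the case in which both schedules have at most one round. It follows that different schedules always have different learning power, and that $k$ sequential queries can be replaced by $m$ simultaneous ones exactly when $m\ge 2^k-1$ (Corollary 3).

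Theorem 4 shows that both a strict hierarchy and an exponential advantage of sequential queries occur for indexed families, provided finite languages are admitted.

Theorem 5 gives a single class that is learnable with one stored example and is not learnable under any schedule, even with vacillation and anomalies. This answers the question that Case *et al.* (1999) pose with their Theorem 8.

Theorem 6 concerns the combination of queries and example memory, which the same authors proposed for study. One query and three stored examples suffice for every learnable class of infinite languages. The closest earlier results need either an indexed family (Case *et al.*, 1999, Theorem 5) or an unbounded number of queries per step (Case and Kötzing, 2010).

## 2. PRELIMINARIES

For recursion theory we refer to Rogers (1967). Languages are subsets of $\mathbb N=\{0,1,\dots\}$. We use Cantor's pairing function $\langle\cdot,\cdot\rangle$ with projections $\pi_1,\pi_2$. Hypotheses are indices in an acceptable numbering $(W_e)$ of the r.e. sets, and $W_{e,s}$ is the part of $W_e$ enumerated in $s$ steps. By padding, a hypothesis can carry any finite record without changing its language. We use the recursion theorem in this form: for every total computable $g$ there are arbitrarily large $d$ with $W_d=W_{g(d)}$.

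For $a\in\mathbb N$, we write $X=^aY$ if the symmetric difference of $X$ and $Y$ has at most $a$ elements. We write $X=^*Y$ if it is finite. "Almost all" means all but finitely many.

### 2.1. Learning in the Limit

A *text* for $L$ is an infinite sequence listing exactly the elements of $L$, possibly with repetitions and pause symbols $\#$. The set of numbers occurring in a sequence $\sigma$ is denoted by $\sigma^+$. Juxtaposition denotes concatenation. A *sequence over $L$* is a finite sequence of elements of $L$. A *learner* is a partial computable map from finite sequences to hypotheses.

**Definition 1** (Gold, 1967; Case, 1999). Let $a\in\mathbb N\cup\{*\}$. A learner $M$ *$TxtEx^a$-infers* $L$ if, on every text for $L$, all its hypotheses are defined and they converge to some $e$ with $W_e=^aL$. It *$TxtFex^a$-infers* $L$ if, on every such text, all its hypotheses are defined and almost all of them belong to a finite set of indices $e$ with $W_e=^aL$.

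A class is inferred if each of its members is. The symbols $TxtEx^a$ and $TxtFex^a$ also denote the collections of inferable classes, and the superscript $0$ is omitted. We need the standard locking property (cf. Blum and Blum, 1975; Case, 1999).

**Proposition 1.** *Let $M$ $TxtFex^*$-infer an infinite language $L$, and let $\sigma$ be a sequence over $L$. There is a sequence $\tau$ over $L$ such that $\{M(\sigma\tau\rho)\mid \rho\text{ over }L\}$ is finite. If $M$ $TxtEx^*$-infers $L$, this set can be made to consist of one index, which describes a finite variant of $L$.*

*Proof.* Otherwise we could alternately append the next element of $L$ and a sequence forcing a hypothesis not output before (in the second case, a mind change). This produces a text on which $M$ fails. Q.E.D.

In the second case, $\sigma\tau$ is called a *locking sequence* for $L$.

### 2.2. Incremental Learning with Rounds of Queries

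A *schedule* is a possibly empty sequence $\mathbf k=(k_1,\dots,k_r)$ of positive integers. Put $|\mathbf k|=k_1+\dots+k_r$.

Queries are organized in parallel decision trees (cf. Valiant, 1975). For $r\ge1$, a *$\mathbf k$-tree* has a root carrying $k_1$ numbers, called *labels*. If $r>1$, the root has one $(k_2,\dots,k_r)$-subtree for each answer vector in $\{0,1\}^{k_1}$. The tree of the empty schedule has no labels.

To run a tree $t$ on a set $D$, ask which root labels belong to $D$ and continue in the corresponding subtree. We write $t[D]$ for the string of all answers, $\operatorname{ask}(t,D)$ for the set of labels asked, and $\operatorname{lab}(t)$ for the set of all labels of $t$.

**Definition 2.** A *$\mathbf k$-feedback learner* $M$ is given by an initial hypothesis, a total computable map assigning a $\mathbf k$-tree $u_{q,x}$ to each hypothesis $q$ and input $x$, and a partial computable update function $\delta$. If $M(\sigma)=q$, then
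$$M(\sigma x)=\delta\bigl(q,x,u_{q,x}[\sigma^+]\bigr).$$
The resulting learning types are $TxtFb^{\mathbf k}Ex^a$ and $TxtFb^{\mathbf k}Fex^a$.

We abbreviate the schedule $(k)$ by $k$ and the empty schedule by $0$. These give the learning types of Case *et al.* (1999), who also require the query map to be total. The schedule $1^k=(1,\dots,1)$ describes $k$ sequential queries.

**Definition 3.** A *$(\mathbf k,m)$-hybrid learner* additionally keeps an initially empty set $S$ of at most $m$ examples. Its query tree and its update may depend on $S$. On input $x$, the update yields a hypothesis and a new set $S'\subseteq(S\cup\{x\})\setminus\{\#\}$. Only the hypotheses are subject to Definition 1. For the empty schedule this is bounded example-memory inference, denoted by $TxtBem^mEx^a$.

The number of label positions in a $\mathbf k$-tree is
$$\operatorname{size}(\mathbf k)=\sum_{i=1}^r k_i\,2^{k_1+\dots+k_{i-1}}.$$
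Each of the $|\mathbf k|$ queries contributes $2^j$, where $j$ counts the queries in earlier rounds. Hence splitting a round into two never decreases the size. Also, $\operatorname{size}(\mathbf k)\ge|\mathbf k|$, with equality iff $r\le1$.

Number the queries of $\mathbf k$ from $1$ to $|\mathbf k|$. Let $\mathbf k[a,b]$ be the schedule formed by queries $a,\dots,b$, with the round boundaries inherited from $\mathbf k$. It is empty if $a>b$. For example, $(2,3,1)[2,4]=(1,2)$.

**Definition 4.** Let $\mathbf l=(l_1,\dots,l_s)$. We write $\mathbf k\preceq\mathbf l$ if there are integers $0=a_0\le a_1\le\dots\le a_s=|\mathbf k|$ such that
$$\operatorname{size}\bigl(\mathbf k[a_{j-1}+1,a_j]\bigr)\le l_j\qquad(1\le j\le s).$$

## 3. RESULTS

We first record the earlier results with which ours should be compared. None of them is used in the proofs.

**Theorem 1** (Case *et al.*, 1999, Theorems 4, 5, and 8).

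1. *For each $k$, some class of infinite languages belongs to $TxtFb^{k+1}Ex\setminus TxtFb^kFex^*$.*
2. *An indexed family of infinite languages that is $TxtFex$-inferable with respect to an indexed hypothesis space belongs to $TxtFb^1Ex$.*
3. *For each $k$, some class of infinite languages belongs to $TxtBem^1Ex\setminus TxtFb^kEx^*$.*

Here an *indexed family* is a uniformly recursive sequence of nonempty languages. Subsections 3.1 and 3.2 concern assertion (1). Subsection 3.3 strengthens (3), and Subsection 3.4 gives a counterpart of (2) for arbitrary classes of infinite languages.

### 3.1. Feedback Inference in Rounds

**Theorem 2.** *For all schedules $\mathbf k$ and $\mathbf l$, the following are equivalent.*

1. *$\mathbf k\preceq\mathbf l$.*
2. *$TxtFb^{\mathbf k}Ex\subseteq TxtFb^{\mathbf l}Ex$.*
3. *Every class of infinite languages in $TxtFb^{\mathbf k}Ex$ belongs to $TxtFb^{\mathbf l}Fex^*$.*

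*Proof.* The implication from (1) to (2) is the familiar merging of rounds (cf. Canonne and Gur, 2017, Section 6.1). Take $a_0,\dots,a_s$ as in Definition 4. Before its round $j$, the simulator knows the first $a_{j-1}$ answers in the run of the given $\mathbf k$-tree. The labels that can then occur as queries $a_{j-1}+1,\dots,a_j$ form a $\mathbf k[a_{j-1}+1,a_j]$-tree. There are at most $l_j$ of them, and the simulator asks them all. After $s$ rounds it can perform the original update.

Clearly (2) implies (3). For the remaining implication, assume $\mathbf k\not\preceq\mathbf l$. In particular, $\mathbf k$ is nonempty. A learner need not imitate its competitor step by step, so a lower bound for evaluating trees is not enough. We first prove a lower bound on the positive evidence that an $\mathbf l$-tree can collect (Lemmas 1 and 2). We then construct a class whose inference requires this evidence.

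Call a tree of nonempty schedule *free* if all its label positions carry different numbers. Labels of the last round are *final*. A free tree $t$ *accepts* $D$ if some final label asked on $D$ belongs to $D$. For a final label $y$, let $P_y$ consist of $y$ and the labels answered positively on the path leading to the node of $y$. A set is *clean for $t$* if it includes no $P_y$. Observe that $t$ accepts each $P_y$, that no accepted set is clean, and that subsets of clean sets are clean. Every label belongs to some $P_y$.

A *restriction* of $t$ is a pair $(t',E)$, where $t'$ is free, $\operatorname{lab}(t')\subseteq\operatorname{lab}(t)$, and $E\subseteq\operatorname{lab}(t)\setminus\operatorname{lab}(t')$, such that for all $D\subseteq\operatorname{lab}(t')$:

- if $t'$ accepts $D$, then $t$ accepts $D\cup E$;
- if $D$ is clean for $t'$, then $D\cup E$ is clean for $t$.

To *fix* a label to $0$ or $1$, delete it from its node and discard the subtrees of that node whose answer vectors disagree with this value. A node outside the last round that loses all its labels is replaced by its only remaining subtree. Final labels will only be fixed to $0$.

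Suppose fixing labels turns $t$ into a free tree $t'$, and let $E$ be the set of labels fixed to $1$. Then $(t',E)$ is a restriction. Indeed, $t$ on $D\cup E$ reaches the same last-round node as $t'$ on $D$. Moreover, if $P_y\subseteq D\cup E$, then $y\in D$. Thus $y$ is a final label of $t'$, and its associated set in $t'$ is $P_y\cap\operatorname{lab}(t')\subseteq D$.

**Lemma 1.** *Let $t$ be a free $\mathbf k$-tree and $Q\subseteq\operatorname{lab}(t)$. Put $K=|\mathbf k|$ and $c_m=\operatorname{size}(\mathbf k[1,m])$.*

(a) *If $0\le m<K$ and $|Q|\le c_m$, then fixing labels turns $t$ into a free $\mathbf k[m+1,K]$-tree with no label in $Q$.*

(b) *If $1\le m\le K$ and $|Q|<c_m$, then $t$ has a restriction $(t',E)$ such that $t'$ has no label in $Q$ and has schedule $\mathbf k[m,K]$ or $(1,\mathbf k[m+1,K])$.*

*Proof.* We use the following observation.

(†) By fixing one root label we can remove any prescribed root label, or any prescribed subtree of the root.

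In the first case, fix that label to $0$. In the second, fix any root label contrary to the answer vector of that subtree.

We prove (a) by induction on the number of rounds. If $m<k_1$, then $c_m=m$. By (†), fixing at most $m$ root labels removes $Q$. Fix further root labels to $0$ until exactly $m$ are fixed.

If $m\ge k_1$, there are at least two rounds, and
$$c_m=k_1+2^{k_1}c,\qquad\text{where } c=\operatorname{size}(\mathbf k[k_1+1,m]).\tag{1}$$
Since $k_1<2^{k_1}$, some subtree of the root contains at most $c$ elements of $Q$. Select it by fixing all root labels, and apply the induction hypothesis with $m-k_1$.

For (b), first let $m=K$. There is a label $z\notin Q$. Choose $y$ with $z\in P_y$, let $t'$ have the single label $z$, and put $E=P_y\setminus\{z\}$. The set $E\cup\{z\}$ is accepted. The set $E$ is clean, since it contains no final label other than possibly $y$ and does not include $P_y$.

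For $m<K$, we show by induction on the number of rounds that fixing labels suffices. If $m\le k_1$, then $|Q|\le m-1=c_{m-1}$, and (a) applies. Otherwise use Eq. (1). If some subtree contains fewer than $c$ elements of $Q$, select it and apply the induction hypothesis with $m-k_1$.

In the remaining case every subtree contains at least $c$ elements of $Q$. The number of root labels in $Q$, plus the number of subtrees containing more than $c$ elements of $Q$, is then at most
$$|Q|-2^{k_1}c\le k_1-1.$$
By (†), we can remove all these labels and subtrees by fixing exactly $k_1-1$ root labels. There remain one root label, which is not in $Q$, and two subtrees with exactly $c$ elements of $Q$ each. Applying (a) inside both subtrees gives a free $(1,\mathbf k[m+1,K])$-tree with no label in $Q$. ∎

**Lemma 2.** *Let $\mathbf k\not\preceq\mathbf l$, let $t$ be a free $\mathbf k$-tree, let $u$ be an $\mathbf l$-tree, and let $C$ be disjoint from $\operatorname{lab}(t)$. There is a set $D\subseteq\operatorname{lab}(t)$ accepted by $t$ such that $D\cap\operatorname{ask}(u,C\cup D)$ is clean for $t$.*

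*Proof.* It suffices to find an accepted set $D$ and a clean set $D'$, both included in $\operatorname{lab}(t)$, with $u[C\cup D]=u[C\cup D']$. For then $D\cap\operatorname{ask}(u,C\cup D)\subseteq D'$.

We use induction on the number $s$ of rounds of $\mathbf l$, simultaneously for all $\mathbf k,t,u,C$. If $s=0$, take $D=P_y$ for any final $y$, and $D'=\emptyset$.

Let $s>0$ and $\mathbf l'=(l_2,\dots,l_s)$, and keep the notation of Lemma 1. Since $\mathbf k\not\preceq\mathbf l$, we have $c_K>l_1$. Let $m$ be least with $c_m>l_1$. Then $c_{m-1}\le l_1$, so $\mathbf k[m,K]\not\preceq\mathbf l'$. The schedule $(1,\mathbf k[m+1,K])$ either equals $\mathbf k[m,K]$ or arises from it by splitting a round. Splitting decreases the size of no segment, so $(1,\mathbf k[m+1,K])\not\preceq\mathbf l'$ as well.

Apply Lemma 1(b) to the set of root labels of $u$ that lie in $\operatorname{lab}(t)$, obtaining $(t',E)$. The first-round answers of $u$ are the same on all sets $C\cup E\cup D$ with $D\subseteq\operatorname{lab}(t')$. They select an $\mathbf l'$-tree $u'$. Apply the induction hypothesis to $t'$, $u'$, and $C\cup E$, and add $E$ to both resulting sets. ∎

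We now define the separating class. Partition $\mathbb N$ effectively into *heads* $h_e$ ($e\in\mathbb N$) and *blocks* $B_w$ ($w\in\mathbb N$). Each $B_w$ is effectively divided into the labels of a free $\mathbf k$-tree $t_w$, infinitely many *probes*, and distinct *tags* $g_{w,d}$ ($d\in\mathbb N$).

A set is *active at $w$* if it contains a probe of $B_w$ and is not clean for $t_w$. It is *quiet* if it is active nowhere. A sequence is quiet if its content is. Quietness is decidable for finite sets, and a set is quiet iff all its finite subsets are. The union of two quiet sets that meet no common block is quiet.

Let $\mathcal L$ consist of all infinite languages $L$ that contain exactly one head $h_e$ and satisfy one of the following conditions.

(I) $L$ is quiet and $L=W_e$.

(II) For some $w$, the tree $t_w$ accepts $L$ and $L$ contains infinitely many probes of $B_w$. Moreover, there is a $d$ with $L=W_d$ such that, whenever $L$ is active at $v$, it contains $g_{v,d}$ and no other tag of $B_v$.

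**Claim 1.** $\mathcal L\in TxtFb^{\mathbf k}Ex$.

*Proof.* The learner records its mode in its hypothesis. It starts in a waiting mode, in which it conjectures a fixed padded version of $e$ once $h_e$ has appeared. On a probe of $B_v$, it runs $t_v$ on the database. If $t_v$ accepts, it records $v$ and enters a search mode. In step $i$ of this mode it asks for $g_{v,\pi_1(i)}$. On the first positive answer it conjectures a fixed padded version of $\pi_1(i)$ forever. Unneeded queries are filled in arbitrarily.

On a language of type (I), the learner never leaves the waiting mode and succeeds. Let $L$ be of type (II), with witness $w$. Some probe of $B_w$ arrives after all of the finite set $L\cap\operatorname{lab}(t_w)$. So the learner enters the search mode at that step or earlier. It does so for a $v$ at which $L$ is active. Since $\pi_1$ takes each value infinitely often, the search finds $g_{v,d}$, and $W_d=L$. ∎

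Suppose, for a contradiction, that an $\mathbf l$-feedback learner $M$ with trees $u_{q,x}$ and update $\delta$ $TxtFex^*$-infers $\mathcal L$.

Call a finite sequence without pauses *admissible* if it is quiet and its content contains exactly one head. The learner $M$ is defined on every admissible $\sigma$. To see this, take a block $B_w$ not met by $\sigma$ and a final label $y$ of $t_w$. By the recursion theorem there is a $d$ such that $W_d$ consists of $\sigma^+$, $P_y$, $g_{w,d}$, and all probes of $B_w$. This language is of type (II).

**Claim 2.** *There is an admissible sequence on whose admissible extensions $M$ takes only finitely many values.*

*Proof.* Given $e$, put $\sigma_0=h_e$. Given $\sigma_n$, search for an admissible extension $\sigma_{n+1}$ with larger content, along which $M$ outputs more distinct hypotheses than along $\sigma_n$. By the recursion theorem, choose $e$ such that $W_e$ is the union of the contents of the sequences found.

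If every search succeeds, then $W_e$ is of type (I), and $M$ outputs infinitely many distinct hypotheses on a text for it. Hence the search from some $\sigma_n$ fails. The content of an admissible sequence can always be enlarged by appending a new tag. Therefore no admissible extension of $\sigma_n$ produces a hypothesis not already output along $\sigma_n$. ∎

The next claim confines $M$ to finitely many hypotheses as long as the evidence seen in each single step is quiet. The database itself need not be quiet. The idea of reserving the positive and negative answers of a step comes from the proof of Theorem 4 in Case *et al.* (1999).

**Claim 3.** *There are an admissible sequence $\sigma$ with content $C$, a union $U$ of almost all blocks with $U\cap C=\emptyset$, and a finite set $R$ with these properties.*

(a) *$M(\sigma\rho)\in R$ for every quiet sequence $\rho$ over $U$.*

(b) *Let $p\in R$, $x\in U$, and let $D\subseteq U$ be finite. If*
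$$\{x\}\cup\bigl(D\cap\operatorname{ask}(u_{p,x},C\cup D)\bigr)\text{ is quiet},\tag{2}$$
*then $\delta(p,x,u_{p,x}[C\cup D])$ is defined and belongs to $R$.*

*Proof.* Consider all pairs $(\sigma,U)$ in which $\sigma$ is admissible and $U$ is a union of almost all blocks, disjoint from $\sigma^+$. Put
$$R(\sigma,U)=\{M(\sigma\rho)\mid\rho\text{ is a quiet sequence over }U\}.$$
By Claim 2, some such set is finite. Choose a pair for which $R=R(\sigma,U)$ has least cardinality. Then (a) holds.

For (b), put $A=\operatorname{ask}(u_{p,x},C\cup D)$, and let $\rho$ list $D\cap A$. Obtain $U'$ from $U$ by removing the blocks that meet $A\cup\{x\}$. Then $(\sigma\rho,U')$ is one of the pairs considered, and $R(\sigma\rho,U')\subseteq R$. By minimality these two sets are equal. Hence $M(\sigma\rho\rho')=p$ for some quiet sequence $\rho'$ over $U'$.

The content of $\sigma\rho\rho'$ agrees with $C\cup D$ on $A$, so $u_{p,x}$ receives the same answers on both sets. By (2), the sequence $\rho\rho'x$ is quiet. Consequently,
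$$\delta(p,x,u_{p,x}[C\cup D])=M(\sigma\rho\rho'x)\in R.\qquad∎$$

Fix $\sigma,C,U,R$ as in Claim 3. Put
$$V(x)=\bigcup_{p\in R}\operatorname{lab}(u_{p,x}),\qquad \beta=|R|\operatorname{size}(\mathbf l),$$
so that $|V(x)|\le\beta$. We use the usual kernel argument for $\Delta$-systems. For each $w$, choose a set $Y_w$, maximal under inclusion, such that
$$Z_w=\{x\mid x\text{ is a probe of }B_w\text{ and }Y_w\subseteq V(x)\}$$
is infinite. Such a set exists, since the empty set qualifies and every qualifying set has at most $\beta$ elements. By maximality, a number outside $Y_w$ belongs to $V(x)$ for only finitely many $x\in Z_w$. Thus, for every finite $D$,
$$V(x)\cap D\subseteq Y_w\quad\text{for almost all }x\in Z_w.\tag{3}$$

Join distinct $v,w$ by an edge if $Y_v$ meets $B_w$ or $Y_w$ meets $B_v$. Any $n$ vertices span at most $\beta n$ edges, so every nonempty finite subgraph has a vertex of degree at most $2\beta$. Greedy selection therefore finds at least $n/(2\beta+1)$ pairwise nonadjacent vertices among any $n$. Choose $|R|(|R|+1)$ pairwise nonadjacent indices of blocks in $U$, and divide them into $|R|+1$ groups of size $|R|$.

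**Claim 4.** *For each group there are a language $L\in\mathcal L$, included in the union of $C$ and the blocks of that group, and a text for $L$ on which almost all hypotheses of $M$ belong to $R$.*

*Proof.* Write the group as $(w_p)_{p\in R}$. For each $p\in R$ and $x\in Z_{w_p}$, apply Lemma 2 to $t_{w_p}$, $u_{p,x}$, and $C$. Since $\operatorname{lab}(t_{w_p})$ has finitely many subsets, there are a set $D_p\subseteq\operatorname{lab}(t_{w_p})$ accepted by $t_{w_p}$ and an infinite set $Z'_p\subseteq Z_{w_p}$ such that
$$D_p\cap\operatorname{ask}(u_{p,x},C\cup D_p)\text{ is clean for }t_{w_p}\qquad(x\in Z'_p).\tag{4}$$
Put $Y=\bigcup_{p\in R}Y_{w_p}$. Given $d$, generate a sequence as follows.

> *Initialization.* Output $\sigma$, followed by a list of $\bigcup_{p\in R}(D_p\cup\{g_{w_p,d}\})$.
>
> *Stage $n$.* Let $p$ be the hypothesis of $M$ on the sequence generated so far. Write its content as $C\cup D$ with $D\subseteq U$. Search for the least probe $x$ of $B_{w_p}$ that lies outside $D\cup Y$ and satisfies (2). Append $x$ and go to Stage $n+1$.

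The list appended to $\sigma$ in the initialization contains no probe and is therefore quiet. By Claim 3, the hypothesis at the start of every stage is defined and lies in $R$. The procedure uses only the finite data $\sigma,R,Y,(w_p),(D_p)$, so it is computable uniformly in $d$.

Let $d$ be so large that no tag $g_{w_p,d}$ belongs to $Y$. We show that every stage terminates. Consider a stage with hypothesis $p$. The set $Y_{w_p}$ meets no block of the group other than $B_{w_p}$. It also contains none of the tags or probes in $D$. Hence $D\cap Y_{w_p}\subseteq D_p$.

By (3), almost all $x\in Z'_p$ thus satisfy $V(x)\cap D\subseteq D_p$. Since $D_p\subseteq D$, the tree $u_{p,x}$ then runs on $C\cup D$ exactly as on $C\cup D_p$, and
$$D\cap\operatorname{ask}(u_{p,x},C\cup D)=D_p\cap\operatorname{ask}(u_{p,x},C\cup D_p).$$
By (4), all these $x$ satisfy (2). Only finitely many of them lie in $D\cup Y$, so the search succeeds.

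By the recursion theorem, choose such a large $d$ for which the content $L$ of the generated text equals $W_d$. Some block of the group receives infinitely many probes. Each $t_{w_p}$ accepts $L$, since $L\cap\operatorname{lab}(t_{w_p})=D_p$. Finally, $L$ can be active only at the $w_p$, and its only tag in $B_{w_p}$ is $g_{w_p,d}$. Thus $L$ is of type (II). ∎

Claim 4 gives $|R|+1$ infinite languages whose pairwise intersections are finite. Each $W_p$ is a finite variant of at most one of them. One of these languages therefore has no almost correct index in $R$, and $M$ fails on the corresponding text. This contradiction and Claim 1 refute assertion (3) of the theorem. Q.E.D.

Thus direct simulation accounts for every inclusion between schedules. Where it fails, neither a different learning strategy nor vacillation with anomalies can compensate.

**Corollary 3.**

1. *$TxtFb^{\mathbf k}Ex\subseteq TxtFb^mFex^*$ iff $m\ge\operatorname{size}(\mathbf k)$. In particular, for $k\ge1$,*
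$$TxtFb^{1^k}Ex\subseteq TxtFb^{2^k-1}Ex\qquad\text{and}\qquad TxtFb^{1^k}Ex\not\subseteq TxtFb^{2^k-2}Fex^*.$$
2. *$TxtFb^mEx\subseteq TxtFb^{\mathbf l}Fex^*$ iff $m\le|\mathbf l|$.*
3. *$TxtFb^{1^k}Ex\subseteq TxtFb^{\mathbf l}Fex^*$ iff $k\le\sum_j\lfloor\log_2(l_j+1)\rfloor$.*
4. *$TxtFb^{\mathbf k}Ex=TxtFb^{\mathbf l}Ex$ iff $\mathbf k=\mathbf l$.*

*Proof.* Apply Theorem 2. For (1), Definition 4 allows at most one segment. For (2) and (3), a segment of $n$ queries has size $n$ and $2^n-1$, respectively.

For (4), suppose $\mathbf k\preceq\mathbf l\preceq\mathbf k$. The size of a segment is at least its number of queries, so $|\mathbf k|=|\mathbf l|$. Hence the $j$th segment of $\mathbf k$ has both size and number of queries equal to $l_j$, and so lies within one round. Every round boundary of $\mathbf k$ is therefore one of $\mathbf l$. By symmetry, $\mathbf k=\mathbf l$. Q.E.D.

For example, two sequential queries are strictly stronger than two simultaneous ones and strictly weaker than three. Three sequential queries are incomparable with four, five, or six simultaneous ones.

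### 3.2. Indexed Families

The class above is self-referential, and Theorem 1(2) shows that indexed families of infinite languages behave very differently. Once finite languages are admitted, however, concrete separations are available. Below, the schedule $(0,b)$ is read as $(b)$.

**Theorem 4.** *Let $a\ge0$ and $b\ge1$. There is an indexed family in $TxtFb^{(a,b)}Ex$ that does not belong to $TxtFb^mEx^*$ whenever $(a+1)m<(2^{a+1}-1)b$.*

*Proof.* Partition $\mathbb N$ effectively into markers $z_n$ and finite blocks. Block $w$ consists of a set $X_w$ of $a+1$ *visible* elements and pairwise disjoint sets $H_X$ of $b$ *hidden* elements, one for each nonempty $X\subseteq X_w$. Let $G$ and $H$ be the sets of all visible and all hidden elements, respectively. Let $H^n$ be the part of $H$ in blocks $0,\dots,n$. The family consists of $H$, the languages $L_n=H^n\cup\{z_n\}\cup G$, and the finite languages
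$$H^n\cup\{z_n\}\cup E\cup X\cup\{y\},\tag{5}$$
where $w>n$, $\emptyset\ne X\subseteq X_w$, $y\in H_X$, and $E\subseteq\bigcup_{v<w}X_v$.

The learner conjectures $H$ until it sees a marker. Beginning with the first input number outside $H$, it records in its hypothesis every marker and every hidden element that arrives or is confirmed by a query. On input $x\in X_w$, it first asks for the other $a$ elements of $X_w$. This determines the set $X'$ of elements of $X_w$ received so far, including $x$. It then asks for the $b$ elements of $H_{X'}$.

Once $z_n$ is recorded, the learner conjectures $L_n$, unless a hidden element $y$ of a block $w>n$ has also been recorded. In that case $y$ determines $X$ in (5), and the learner switches to finding $E$. It asks once for each element of $\bigcup_{v<w}X_v$, one per step, and records those that are confirmed or that arrive from then on. It conjectures the corresponding language (5).

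On every target only finitely many items are recorded. The learner clearly succeeds on $H$ and on $L_n$. For a target (5), either $y$ arrives after recording has begun, or it is already in the database when the last new element of $X$ arrives. In both cases $y$ is recorded, and the learner succeeds.

Now suppose an $m$-feedback learner $M$ $TxtEx^*$-infers the family. Take a locking sequence $\sigma$ for $H$, and choose $n$ with $\sigma^+\subseteq H^n$. Extend $\sigma$ to a locking sequence $\sigma\tau$ for $L_n$ whose content includes $H^n\cup\{z_n\}$. Put $q=M(\sigma\tau)$, so that $W_q$ is infinite.

Choose $w>n$ beyond all blocks met by $\tau$, by the queries asked while $M$ reads $\tau$ after $\sigma$, and by the labels of $u_{q,z_n}$. The trees $u_{q,x}$ with $x\in X_w$ have at most $(a+1)m$ labels altogether. Block $w$ has $(2^{a+1}-1)b$ hidden elements, so some $y\in H_X$ with $X\subseteq X_w$ is not among these labels.

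Let $\xi$ list $X$. Then $\sigma y\tau\xi z_nz_n\cdots$ is a text for a language (5). We have $M(\sigma y)=M(\sigma)$, and on $\sigma\tau\xi z_nz_n\cdots$ the learner never asks for $y$ after $\sigma$. Hence it converges to $q$ on both sequences. Since the target is finite and $W_q$ is infinite, this is a contradiction. Q.E.D.

Taking $a=0$ shows that the hierarchy of simultaneous queries is strict on indexed families. Taking $a=k-1$ and $b=1$ shows that replacing $k$ queries asked in just two rounds can require at least $(2^k-1)/k$ simultaneous ones.

### 3.3. Example Memory against Vacillating Feedback Learners

The next theorem replaces $Ex^*$ by $Fex^*$ in Theorem 1(3) and covers all schedules at once.

**Theorem 5.** *There is a class of infinite languages in $TxtBem^1Ex$ that belongs to $TxtFb^{\mathbf l}Fex^*$ for no schedule $\mathbf l$.*

*Proof.* Let $A$ be the set of even numbers. The class consists of $A$ and all infinite $L$ that have a largest even element $2d$ and satisfy $L=W_d$. Describing a language by a maximum also underlies Theorem 8 of Case *et al.* (1999).

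A learner can store the largest even number $2d$ seen so far, and record in its hypothesis whether an odd number has appeared. It conjectures $A$ before that event and $W_d$ afterwards, using a default value of $d$ while nothing is stored. So the class is in $TxtBem^1Ex$.

Suppose an $\mathbf l$-feedback learner $M$ with trees $u_{p,x}$ $TxtFex^*$-infers the class. By Proposition 1, there is a sequence $\sigma_0$ over $A$ on whose extensions over $A$ the learner takes finitely many values. Let $O_0$ be the set of odd numbers.

For $j\ge1$ we construct numbers $d_j$, infinite recursive sets $O_j\subseteq O_{j-1}$, sequences $\tau_j$, and finite sets $R_j$. Let $\sigma_j$ be $\sigma_{j-1}$ followed by $2d_j$, and put $L_j=\sigma_j^+\cup O_j$. We ensure the following.

(i) $2d_j$ exceeds every element of $\sigma_{j-1}^+$, and $L_j=W_{d_j}$. Thus $L_j$ belongs to the class.

(ii) $\tau_j$ is over $L_j$, and $R_j$ contains every hypothesis output along any $\sigma_j\tau_j\rho$ with $\rho$ over $L_j$.

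(iii) For $1\le i<j$, we have $\tau_i^+\subseteq L_j$, and no $p\in R_i$ satisfies $W_p=^*L_j$.

(iv) For $1\le i<j$, $p\in R_i$, and $x\in\tau_i^+\cup O_j$, we have $2d_j\notin\operatorname{lab}(u_{p,x})$.

At step $j$, put $R=\bigcup_{1\le i<j}R_i$ and $F=\bigcup_{1\le i<j}\tau_i^+$. By induction, $F\subseteq\sigma_{j-1}^+\cup O_{j-1}$. Let $V(x)=\bigcup_{p\in R}\operatorname{lab}(u_{p,x})$. This set has at most $\beta=|R|\operatorname{size}(\mathbf l)$ elements.

Split $O_{j-1}$ into $|R|+1$ infinite recursive parts. An infinite set is included, up to finitely many elements, in at most one part. Choose a part $O$ that does not include any infinite $W_p$, $p\in R$, in this sense.

At most $\beta$ numbers belong to $V(x)$ for almost all $x\in O$. Hence, for all sufficiently large $d$, the recursive set
$$O(d)=(F\setminus A)\cup\{x\in O\mid 2d\notin V(x)\}$$
is infinite, and $2d$ exceeds every element of $\sigma_{j-1}^+\cup\bigcup_{x\in F}V(x)$. By the recursion theorem, choose such a $d=d_j$ with
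$$W_d=\sigma_{j-1}^+\cup\{2d\}\cup O(d),$$
and put $O_j=O(d)$. Then (i) and (iv) hold. So does (iii), because $F\subseteq L_j$, the set $L_j$ is infinite, and $L_j\setminus O$ is finite. Proposition 1 supplies $\tau_j$ and $R_j$ satisfying (ii).

By the choice of $\sigma_0$, there are $1\le i<j$ with $M(\sigma_i)=M(\sigma_j)$. Let $T$ list $O_j$ without pauses. Since $O_j\subseteq L_i$, all hypotheses on $\sigma_i\tau_iT$ lie in $R_i$. For $i<n\le j$ we have $O_j\subseteq O_n$. So (iv), applied to $i$ and $n$, shows that this run never asks for $2d_n$ after $\sigma_i$.

The contents of $\sigma_i$ and $\sigma_j$ differ only in these numbers $2d_n$. Therefore $M$ outputs the same hypotheses while reading $\tau_iT$ after $\sigma_j$ as it does after $\sigma_i$. By (iii), $\sigma_j\tau_iT$ is a text for $L_j$, and none of these hypotheses describes a finite variant of $L_j$. This is a contradiction. Q.E.D.

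### 3.4. Combining Feedback and Example Memory

One might expect the hierarchy of Theorem 2 to persist when both learners may also store a fixed number of examples. On infinite languages it collapses completely.

**Theorem 6.** *Let $a\in\mathbb N\cup\{*\}$. Every class of infinite languages in $TxtEx^a$ is $TxtEx^a$-inferred by a $(1,3)$-hybrid learner. The same holds for $TxtFex^a$. The hybrid learner does not need to read its previous hypothesis.*

*Proof.* In their Theorems 5 and 14, Case *et al.* (1999) extract information from examples by means of a computable function that takes every value infinitely often on the relevant sets. No such function of one argument works for all infinite r.e. sets. We use a function of two arguments instead. It comes from a movable-marker construction, in the spirit of computable colorings without infinite r.e. homogeneous or thin sets (Jockusch, 1972; Cholak *et al.*, 2005).

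**Lemma 3.** *There are a partition of $\mathbb N$ into consecutive nonempty finite intervals $I_0,I_1,\dots$ and a total computable function $f$ such that:*

(a) *$f(x,y)=i$ whenever $x\in I_i$ and $y>\max I_i$;*

(b) *if $W_{\pi_1(i)}$ is infinite, then it meets $I_i$.*

*Proof.* Let $\nu(i,n)$ be the least $s>n$ such that $W_{\pi_1(i),s}$ meets $[n,s)$. If there is no such $s$, put $\nu(i,n)=n+1$. Define $\nu_y(i,n)$ in the same way, with the search restricted to $s\le y$. This function is computable in $y,i,n$, and it equals $\nu(i,n)$ whenever $y\ge\nu(i,n)$.

Put $n_0=n_0^y=0$, $n_{i+1}=\nu(i,n_i)$, and $n^y_{i+1}=\nu_y(i,n_i^y)$. These sequences are strictly increasing in $i$. Let $I_i=[n_i,n_{i+1})$, and let $f(x,y)$ be the unique $i$ with $n_i^y\le x<n_{i+1}^y$. Assertion (b) is immediate. If $y\ge n_{i+1}$, induction gives $n_j^y=n_j$ for all $j\le i+1$. This proves (a). ∎

Let $\gamma_0,\gamma_1,\dots$ effectively list all finite sequences of numbers and pauses. A pair $\{x,y\}$ with $x<y$ *spells* the sequence $\gamma_{\pi_2(f(x,y))}$. The *register* of a memory set $S$ is the sequence spelled by its two least elements. If $|S|\le1$, the register is the empty sequence.

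Let $M$ be an unrestricted learner for the given class. With memory $S$ and input $x$, the hybrid learner acts as follows.

> 1. Let $\gamma$ be the register of $S$, and let $z=\pi_1(|\gamma|)$, where $|\gamma|$ is its length. Ask whether $z$ is in the database. Put $\gamma'=\gamma z$ if it is, and $\gamma'=\gamma\#$ otherwise.
> 2. If $x=\#$, keep $S$. If $x\ne\#$ and $S=\emptyset$, store $\{x\}$. In the remaining case put $y=\max S$ and proceed as follows.
>    - If $x\ne y$ and $\{x,y\}$ spells $\gamma'$, replace $S$ by $\{x,y\}$.
>    - Otherwise retain just $\max(x,y)$ and, if $|S|\ge2$, the two least elements of $S$.
> 3. Output the hypothesis of $M$ on the register of the new memory set.

At most three examples are stored, and $\max S$ is always the largest example received. In each step the register either stays the same or changes from $\gamma$ to $\gamma'$.

Fix a text for a language $L$ in the class. The register contains only pauses and elements of $L$, so $M$ is defined on it. Also, $L$ is r.e., being a finite variant of an r.e. set.

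We claim that the register grows infinitely often. Otherwise, from some step on, $S$ is nonempty and $\gamma$, the query, its answer, and hence $\gamma'$ are all constant. Choose $i=\langle e,j\rangle$ with $W_e=L$ and $\gamma_j=\gamma'$. Since $L$ has infinitely many indices, we can choose $e$ so that $I_i$ lies above all examples received up to that step.

By Lemma 3(b), some $x\in I_i$ arrives later. Let $y$ be the largest example received before it. If $y>\max I_i$, then $\{x,y\}$ spells $\gamma'$ by Lemma 3(a). Otherwise, after $x$ is read, the largest example lies in $I_i$. It stays in $I_i$ until the first example above $I_i$ arrives, which happens because $L$ is infinite. That example and the previous maximum then spell $\gamma'$. In either case the register grows, a contradiction.

The successive registers therefore form an infinite sequence $T$. Each $z\in L$ is asked for infinitely often, at different register lengths, and from some point on the answer is positive. Hence $T$ is a text for $L$. Apart from possibly omitting the initial hypothesis, the hybrid learner outputs the hypotheses of $M$ on $T$ in order, each repeated finitely often. Both success criteria are preserved. Q.E.D.

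## 4. CONCLUSIONS AND FUTURE DIRECTIONS

The feedback hierarchy is one chain in a larger partial order, which Theorem 2 determines completely. Sequential queries do help, and their exact worst-case price in simultaneous queries is $2^k-1$. No bounded amount of feedback can replace a single stored example, even with vacillation and anomalies. Together, however, one query and three stored examples can replace the entire history when the target is infinite.

Several questions remain. For indexed families, our results place the price of $k$ sequential queries between $(2^k-1)/k$ and $2^k-1$, and the exact order of schedules in that setting is not determined here. We do not know whether one or two stored examples suffice in Theorem 6. Finally, the simulation in Theorem 2 uses the totality of the query map. If later queries need only be computable after answers that can actually occur, the comparison of schedules may change.
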